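\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Gm}{\Gamma_{\max}}
\newcommand{\one}{\mathbf{1}}

\title{Best Score vs.\ Best Run:\\ Optimal Admissions Rules for Two Student Types\\ with Private Retake Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how a college should treat multiple test scores when students differ in what they can afford. Each student privately knows her type, High or Low, and her wealth, which determines a constant cost per attempt. Scores are i.i.d.\ given the type, and their two distributions are arbitrary, provided they differ and no score is conclusive. The college commits to the records that it will accept, and may use public lotteries.

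We find a rule that is optimal at every wealth level at once. Prescribe a false negative rate for each wealth level, nonincreasing and right-continuous in wealth. With ties broken in the college's favor, a single rule attains these rates and, among all rules that do as well, has the smallest false positive rate at \emph{every} wealth level. It admits a student when her best run of consecutive scores clears a bar, and it raises the bar as her bad scores accumulate. If students can conceal scores, the corresponding optimum is a cutoff on the best score.

This gives the exact wealth gap up to which each reporting policy can be perfectly accurate and perfectly equitable. For bounded likelihood ratios, the wealth that can be tolerated at the top is at most linear in the wealth at the bottom when scores can be concealed, and at least exponential when all are reported.
\end{abstract}

\section{Introduction}

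A standardized test can be taken again, and some families can pay for this more easily than others. How a college treats multiple scores therefore determines how far money can substitute for talent. Two kinds of policy are in use:
\begin{enumerate}
\item ``Score Choice'': the student decides which scores the college sees. ``Report Max'' is the special case in which only her best score counts.
\item ``Report All'': the college sees the whole record, in order.
\end{enumerate}

Kannan, Niu, Roth and Vohra \cite{KNRV} compared these policies for a test with two possible scores, when some students have one attempt and the others have up to $k$. They showed that Report All has an equilibrium in which only the first score matters. That equilibrium equalizes error rates, and when talent is scarce it is also more accurate than Report Max.

Their comparison leaves the underlying design question open. Which error rates, for rich and poor, can \emph{any} treatment of multiple scores achieve, and which rule achieves them? We answer this for general tests and any number of wealth levels, in a model where attempts are limited by their cost rather than by a cap. The change matters. If one group is capped at a single attempt, equal error rates can never be better than those of a single test. With costs, they can be zero.

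\subsection{Our Model and Results}

A student has a type $\theta\in\{H,L\}$ and a \emph{wealth} $w>1$. Wealth is her value for admission, measured in units of her cost of one attempt. She knows $(\theta,w)$ and the College knows neither. Her scores $X_1,X_2,\dots$ are i.i.d.\ with law $P_\theta$, where $P_H$ and $P_L$ are distinct and mutually absolutely continuous. An independent uniform lottery number $\xi_n\in[0,1]$ comes with the $n$th score, and another, $\xi_0$, is drawn in public at the start. Let $\F_n$ be generated by $\xi_0,X_1,\xi_1,\dots,X_n,\xi_n$, and put
\[
Z_n=\log\frac{dP_H}{dP_L}(X_n),\qquad \ell_n=e^{-(Z_1+\dots+Z_n)},\qquad \ell_0=1.
\]
Thus $\ell_n$ is the likelihood ratio of $L$ to $H$ on $\F_n$.

A reporting policy specifies the reports that can be made from each record, and the College commits to a set of reports that it accepts. All that matters is the first time $T$ at which the student can make an acceptable report. So we define a \emph{rule} to be any stopping time $T\in\{0,1,\dots,\infty\}$. This covers every reporting policy, and hence every equilibrium in which the College plays a pure strategy. Report All can implement every rule.

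The student chooses a stopping time $\tau\le T$. She is admitted if $\tau=T<\infty$, and she maximizes
\[
w\,P_\theta(\tau=T<\infty)-\E_\theta\tau .
\]
Optimal strategies exist, since the reward is bounded and each attempt costs $1$. Let $\FN(w)$ be the probability that an $(H,w)$ student is not admitted, and $\FP(w)$ the probability that an $(L,w)$ student is admitted. Our lower bounds hold however students break ties. In the rules that we construct, ties are broken in the College's favor.

A \emph{target} is a nonincreasing, right-continuous function $f:(1,\infty)\to[0,1]$. A rule \emph{meets} the target if $\FN(w)\le f(w)$ at every continuity point of $f$. Monotonicity is no restriction, because $\FN$ is nonincreasing under every rule.

Our main result (Theorems \ref{th:finite} and \ref{th:general}) is that \emph{for every target there is one rule that has $\FN=f$ and minimizes $\FP(w)$, for all $w$ simultaneously, among the rules that meet the target.} It does not depend on the proportion of High types or on the distribution of wealth. We call it a \emph{rising-bar rule}. It adds up the evidence $Z_n$ over the student's best run of recent scores, and admits her when the total clears a bar. Earlier bad scores are forgiven, which keeps a poor High type from giving up. But the bar rises with the amount forgiven, which keeps a rich Low type from trying indefinitely.

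For Score Choice we solve the same problem, and the answer is Report Max (Theorem \ref{th:max}). Comparing the two optima gives the exact condition under which each policy can eliminate all errors at all wealth levels (Theorem \ref{th:perfect}). For example, take the two-score test with accuracy $0.8$, and let the poorest students have wealth $4.5$. Score Choice can eliminate all errors only if the richest have wealth at most $18$. Report All can still do so at wealth $135$, and needs no commitment for this.

For bounded likelihood ratios we also describe what happens beyond these thresholds (Theorem \ref{th:rates}). Under Score Choice, a rich Low type is admitted at least as often as a poor High type. Report All can keep false negative rates equal and all errors exponentially small in the lowest wealth $w$. Equalizing false positive rates, however, forces errors of order at least $(\log w)/w$ under every policy. So the alignment of equity and accuracy found in \cite{KNRV} is perfect up to the threshold and, for large $w$, fails beyond it.

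\subsection{Related Work}

Vigdor and Clotfelter \cite{VC} document unequal retaking of the SAT. Ling, Sen and Ziani \cite{LSZ} compare particular aggregation rules in a model with two attempts and wealth-dependent effort costs. Unequal costs of improving a signal are also the subject of \cite{FK,HIV,MMDH}, and concealed experiments are studied in \cite{Her,DFP}.

Two papers are closest to ours in method. Zhang, Cheng and Conitzer \cite{ZCC} show that costly tests allow perfect classification through self-selection when the cost is common and known. Theorem \ref{th:perfect} determines how much variation in cost that phenomenon survives. McClellan \cite{McC} finds optimal approval mechanisms for an agent who pays for Brownian evidence and may quit. His approval threshold follows the running minimum of the evidence, and with a single wealth level our rule is a discrete-time counterpart of his. His agent's cost is known, and private information, when he allows it, concerns the state. Here both quality and cost are private, so one rule must face students who quit at many different times. The rising bar and its simultaneous optimality come from this. In principal-agent hypothesis testing \cite{BJSS}, Chugg, Ghosh and Ramdas \cite{CGR} characterize the sequential contracts that deter bad agents, with a public entry cost and no cost per sample.

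We borrow several tools. The best-run statistic is Page's CUSUM \cite{Page}. Inequality \eqref{eq:mou} below, for Low types, is in essence Moustakides' theorem \cite{Mou} that CUSUM is optimal for Lorden's criterion \cite{Lor}. We rederive it from a more general lemma that we need in any case. We compute best responses by Weber's prevailing-charge argument \cite{Web}, and handle participation constraints with increasing multipliers, as in \cite{MM,McC}. Choosing weights that make a given rule Bayes optimal is the device of Wald and Wolfowitz \cite{WW}.

\section{Reporting the Best Scores}

In a \emph{Score Choice rule}, the College fixes a set of acceptable finite sequences of pairs $(X,\xi)$, which may depend on $\xi_0$. Then $T$ is the first time that some subsequence of the record is acceptable. The College may thus ask for several scores and use their order. We show that this does not help it.

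For $s\ge1$, the \emph{cutoff of price $s$} accepts any single attempt whose $Z$ exceeds a threshold. The threshold is set, with ties settled by $\xi$, so that a High type succeeds with probability $1/s$. She then needs $s$ attempts on average. Let $\Gm(s)$ be the average number that a Low type needs. Its reciprocal is the integral over $[0,1/s]$ of the quantile function of $\ell_1$ under $P_H$. Hence $\Gm$ is continuous and increasing, $\Gm(1)=1$, and $\Gm(s)\ge s$. The cutoff of price $\infty$ accepts nothing. A \emph{Report Max rule} uses $\xi_0$ to draw a price $\rho\in[1,\infty]$ and applies that cutoff.

\begin{theorem}\label{th:max}
Under every Score Choice rule,
\begin{equation}\label{eq:max}
\FP(w')\ge 1-\FN(w)\qquad\text{whenever } w'>\Gm(w).
\end{equation}
For every target $f$, the Report Max rule with $P(\rho>w)=f(w)$ has $\FN=f$. It minimizes $\FP$ at every wealth level among the Score Choice rules that meet the target.
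\end{theorem}

\begin{proof}
Condition on $\xi_0$. We may assume that the empty report is rejected, since otherwise everyone is admitted. Let $D_\theta=\E_\theta T$. Suppose a strategy $\tau$ succeeds with probability $a>0$. Repeating it on fresh attempts until it succeeds shows that $D_\theta\le\E_\theta\tau/a$, so its payoff is at most $a(w-D_\theta)$. When $D_\theta<\infty$, the strategy $\tau=T$ earns $w-D_\theta$. Thus a student is surely admitted if $w>D_\theta$, and never if $w<D_\theta$. For \eqref{eq:max} it suffices to show that $D_L\le\Gm(D_H)$ when $D_H<\infty$.

For a record $y$, let $e(y)$ be the expected number of further attempts that a High type needs. A new score can be concealed, so appending one never increases $e$. In particular $0\le e\le D_H$. If $y$ does not yet qualify, then
\[
\varphi(X,\xi)=\frac{e(y)-e\big(y,(X,\xi)\big)}{D_H}
\]
takes values in $[0,1]$ and has $\E_H\varphi=1/D_H$. By the Neyman--Pearson lemma, $\E_L\varphi\ge1/\Gm(D_H)$. So each attempt by a Low type before $T$ lowers $e$ by at least $D_H/\Gm(D_H)$ in expectation. The total decrease is at most $D_H$, which gives $D_L\le\Gm(D_H)$.

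The Report Max rule has $\FN=f$ and $\FP(w')=P(\Gm(\rho)<w')$. The latter is the supremum of $1-f(w)$ over continuity points $w$ with $\Gm(w)<w'$. By \eqref{eq:max}, no Score Choice rule that meets the target does better.
\end{proof}

\section{Reporting Every Score}

In this section there are finitely many categories of students, with wealth levels $1<w_1<\dots<w_m$. Section \ref{sec:general} removes this restriction.

\subsection{Rising-Bar Rules}

Define
\[
W_n=\max_{0\le i<n}(Z_{i+1}+\dots+Z_n),\qquad M_n=\max_{0\le i\le n}\ell_i .
\]
Here $W_n=\log(M_{n-1}/\ell_n)$ is the value of the best run that ends with attempt $n$, and $\log M_{n-1}$ is the adverse evidence that this run leaves out.

A \emph{bar} is a pair $(h,u)\in\mathbb R\times[0,1]$. Attempt $n\ge1$ \emph{clears} it if $(W_n,\xi_n)>(h,u)$. Pairs are always ordered lexicographically, so the second coordinate only settles ties. The \emph{price} of a bar is the expected time that a High type needs to clear it.

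\begin{lemma}\label{lem:price}
Every $s\in(1,\infty)$ is the price of some bar. Fix one, and let $T_s$ be the time at which it is first cleared. Put $T_1=1$, $T_\infty=\infty$ and
\[
\Gamma(s)=\E_L T_s .
\]
On $[1,\infty)$, the function $\Gamma$ is finite, nondecreasing and right-continuous, and $P_H(T_s\ne T_{s'})\le|s-s'|$.
\end{lemma}

\begin{proof}
For some $\varepsilon>0$, both types have $Z_1>\varepsilon$ with positive probability. A long enough run of such scores clears any given bar, so clearing times have geometric tails. They are nondecreasing in the bar. If bars converge monotonically to $(h,u)$ in the order topology, the clearing times converge almost surely, because $(W_n,\xi_n)=(h,u)$ has probability zero. So the price is continuous on the connected ordered set $\mathbb R\times[0,1]$. It tends to $1$ as $h\to-\infty$ and to $\infty$ as $h\to\infty$, and hence takes every value in between.

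For $s<s'$ we have $T_s\le T_{s'}$ and $\E_H[T_{s'}-T_s]=s'-s$. This gives monotonicity and the last claim. The event $\{T_s=n<\inf_{s'>s}T_{s'}\}$ is therefore $P_H$-null. It lies in $\F_n$, so it is also $P_L$-null. Dominated convergence gives right-continuity.
\end{proof}

At price $1$ every attempt clears, and at price $\infty$ none does. A \emph{schedule} is a nondecreasing map $q:[1,\infty)\times[0,1]\to[1,\infty]$. Its \emph{rising-bar rule} is
\[
T=\min\{n\ge1:\ \text{attempt $n$ clears the bar of price } q(M_{n-1},\xi_0)\}.
\]
Let $\rho$ be the price in force at time $T$, with $\rho=\infty$ if $T=\infty$.

Play under such a rule splits into \emph{rounds}, the first of which starts at time $0$. A round ends with a \emph{pass} when the bar is cleared. It ends with a \emph{failure} when an attempt does not clear the bar and has $W_n\le0$, and then the next round starts. If a round starts at time $t$, then $M_{n-1}=\ell_t$ and $W_n=Z_{t+1}+\dots+Z_n$ for each of its attempts $n$. So the price is constant within a round, and the course of a round depends on the past only through its price. The value of $\ell$ never falls from the start of one round to the start of the next, and neither does the price.

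Write $c_H(s)=s$ and $c_L(s)=\Gamma(s)$.

\begin{lemma}\label{lem:play}
Under a rising-bar rule, every strategy satisfies
\begin{equation}\label{eq:fair}
\E_\theta\tau\ \ge\ \E_\theta[c_\theta(\rho);\ \tau=T<\infty],
\end{equation}
with equality if the student plays only whole rounds of finite price. It is optimal for $(H,w)$ to play whole rounds while their price $s$ satisfies $s\le w$, and for $(L,w)$ to do so while $\Gamma(s)<w$. With these strategies,
\[
\FN(w)=P_H(\rho>w),\qquad \FP(w)=P_L(\Gamma(\rho)<w).
\]
\end{lemma}

\begin{proof}
Consider one round, of price $s<\infty$ and length $\sigma$, and a stopping time $t\le\sigma$. Discarding the first $t$ scores can only lower later values of $W$, and it leaves them unchanged if $t=\sigma$ is a failure. Therefore $c_\theta(s)\le\E_\theta t+c_\theta(s)P_\theta(t<T_s)$. That is, $\E_\theta t\ge c_\theta(s)P_\theta(t=T_s)$, with equality for $t=\sigma$. Apply this to each round, conditionally on its start, and sum to get \eqref{eq:fair}. No strategy can then earn more than $\E_\theta(w-c_\theta(\rho))^+$. Since prices never fall, the stated strategies earn exactly this.
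\end{proof}

These strategies are what we mean by breaking ties in the College's favor.

\begin{theorem}[Simultaneous Optimality]\label{th:finite}
Let $1\ge f_1\ge\dots\ge f_m\ge0$. There is a rising-bar rule, with prices in $\{w_1,\dots,w_m,\infty\}$, whose error rates $\FN^*$ and $\FP^*$ have the following properties.
\begin{enumerate}
\item $\FN^*(w_j)=f_j$ for every $j$.
\item Every rule with $\FN(w_j)\le f_j$ for every $j$ has $\FP(w)\ge\FP^*(w)$ for every $w>1$.
\end{enumerate}
\end{theorem}

The proof takes up the rest of this section.

\subsection{Voluntary Testing}

The competing rule may be arbitrary, and the one thing we know about it is that nobody is forced to continue. Let $\tau$ be a stopping time with $\E_H\tau<\infty$, and let $d\in\{0,1\}$ be an $\F_\tau$-measurable admission decision. Call $(\tau,d)$ \emph{$s$-voluntary} if, for every $n$,
\[
V_n:=\E_H[\,s\,d-(\tau-n)\mid\F_n]\ge0\quad\text{on }\{\tau\ge n\}.
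\]

Let $\mathcal U$ be the set of convex nondecreasing functions $U$ on $(0,\infty)$ for which $|U(x)|/(1+x)$ is bounded. For a first round of price $s$ and length $\sigma$, put
\[
a_s=P_H(\text{pass})>0,\qquad Q_sU(x)=\E_H[U(x\ell_\sigma);\ \text{failure}].
\]
The next lemma gives conditions under which a bound that holds for one round holds for every voluntary procedure.

\begin{lemma}\label{lem:key}
Let $s\in(1,\infty)$, $r\in\{0,1\}$ and $U\in\mathcal U$. Suppose that
\[
g(x)=\frac{U(x)-Q_sU(x)-r\,x\,\E_L\sigma}{a_s}
\]
is nonnegative and nondecreasing. Then $U\ge0$, and for every $s$-voluntary $(\tau,d)$ and every stopping time $\eta\le\tau$,
\[
\E_H\Big[r\sum_{\eta\le n<\tau}\ell_n+(1-d)\,U(\ell_\tau)\ \Big|\ \F_\eta\Big]\le U(\ell_\eta).
\]
\end{lemma}

\begin{proof}
Unmarked expectations are under $P_H$. Note that $\E_L\sigma=\E\sum_{n<\sigma}\ell_n$. At a failure $\ell_\sigma\ge1$, so $Q_sU\ge(1-a_s)U$, and therefore $U\ge g\ge0$.

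Let $(h,u)$ be the bar of price $s$, and put $\kappa=e^{-h}$ and $\kappa'=\kappa\vee1$. A pass has $\ell_\sigma\le\kappa$, a failure has $\ell_\sigma\ge\kappa'$, and $\kappa\le\ell_n<1$ for $0<n<\sigma$.

\medskip\noindent\textbf{Step 1: A multiplier.}
Let $J=[\kappa\wedge1,1]$, and let $\pi(z)$ be the point of $J$ nearest to $z$. Consider the chain $Y^y_{n+1}=\pi(Y^y_ne^{-Z_{n+1}})$ started from $y\in J$. It is nondecreasing in $y$. A long enough run of scores with $Z>\varepsilon$ sends every state to the left end of $J$. So all copies coalesce at a time with geometric tails, and the chain has a unique stationary law $\nu$. For $x>0$ and $y\in J$ define
\[
\psi_x(y)=rxy+\E\, U\big(x(y\ell_1\vee\kappa')\big)-U(x),\qquad \lambda(x)=\int\psi_x\,d\nu .
\]
The function $\psi_x$ is bounded, nonnegative and nondecreasing in $y$. It is also nondecreasing in $x$, because $U(cx)-U(x)$ is nondecreasing in $x$ when $c\ge1$ and $U\in\mathcal U$. Hence \emph{$\lambda$ is nonnegative and nondecreasing}. By coalescence,
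\[
G_x(y)=U(x)+\sum_{n\ge0}\E\big[\psi_x(Y_n^y)-\psi_x(Y_n^1)\big]
\]
is a bounded nondecreasing function on $J$ that solves $G_x(y)=\psi_x(y)-\lambda(x)+\E\, G_x(\pi(y\ell_1))$. Now set
\begin{align*}
F_x(z)&=G_x(\pi(z))+U\big(x(z\vee\kappa')\big)-U(x), && z>0,\\
K_x(y)&=rxy-\lambda(x)+\E\, F_x(y\ell_1), && 0<y\le1 .
\end{align*}
Both are nondecreasing. The function $F_x$ is constant on $(0,\kappa]$ and equals $U(xz)$ for $z\ge\kappa'$. On $J$ we have $K_x=G_x\le F_x$, with equality if $\kappa<1$.

\medskip\noindent\textbf{Step 2: Three inequalities.}
We claim that
\begin{align}
&K_x(1)=U(x),\quad\text{and}\quad K_x\le F_x \text{ on } (0,1],\label{eq:cont}\\
&F_x(z)\ge s\lambda(x)+g(x)\quad\text{for all } z>0,\label{eq:acc}\\
&F_x(z)\ge U(xz)\quad\text{for all } z>0.\label{eq:quit}
\end{align}
They will account for continuing, admission and quitting, respectively. We have seen \eqref{eq:cont} on $J$. To the left of $J$ it holds because $K_x$ is nondecreasing and $F_x$ is constant.

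For the other two we use optional stopping. This is valid because the stopping times have finite mean and the argument of $F_x$ is at most $1$ before them, so the increments have bounded conditional absolute mean.

For \eqref{eq:acc}, follow one round. Consider the process that equals $U(x)$ at time $0$ and $F_x(\ell_n)+\sum_{i<n}(rx\ell_i-\lambda(x))$ at times $1\le n\le\sigma$. It is a martingale, since $K_x(1)=U(x)$ and $F_x(\ell_n)=K_x(\ell_n)$ for $0<n<\sigma$. By \eqref{eq:fair}, $\E\sigma=sa_s$. Hence
\[
U(x)=rx\,\E_L\sigma-\lambda(x)\,sa_s+a_sF_x(\kappa)+Q_sU(x).
\]
So $F_x(\kappa)=s\lambda(x)+g(x)$, and this is the minimum of $F_x$.

Inequality \eqref{eq:quit} is immediate unless $\kappa<1$ and $z<1$. In that case play rounds of price $s$ until the first time $t$ at which a round is passed or $z\ell_t\ge1$. In the second event $\ell_t$ is a new maximum, so a round has just failed. Thus only whole rounds are played, and $\E t=sP_H(\text{pass at }t)$ by \eqref{eq:fair}. Apply the definition of $g$ once for each round. Every round starts with $z\le z\ell_n<1$, so the remainder tends to zero, and
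\[
U(xz)=\E\Big[r\sum_{n<t}xz\ell_n+g(xzM_{t-1})\one_{\text{pass}}+U(xz\ell_t)\one_{\text{failure}}\Big].
\]
On the other hand, by \eqref{eq:cont} the process $F_x(z\ell_n)+\sum_{i<n}(rxz\ell_i-\lambda(x))$ is a supermartingale up to time $t$. With \eqref{eq:acc} this gives
\[
F_x(z)\ge\E\Big[r\sum_{n<t}xz\ell_n-\lambda(x)t+\big(s\lambda(x)+g(x)\big)\one_{\text{pass}}+U(xz\ell_t)\one_{\text{failure}}\Big].
\]
The terms in $\lambda(x)$ cancel, and $g(x)\ge g(xzM_{t-1})$ because $zM_{t-1}<1$. This proves \eqref{eq:quit}.

\medskip\noindent\textbf{Step 3: An arbitrary voluntary procedure.}
Let $N_n=\max_{\eta\le i\le n}\ell_i$, and define
\[
\Phi_n=K_{N_n}(\ell_n/N_n)-\lambda(N_n)V_n\quad(\eta\le n<\tau),\qquad \Phi_\tau=(1-d)U(\ell_\tau).
\]
Then $\Phi_\eta\le U(\ell_\eta)$. Also $\Phi\ge0$, because $V_n\le s-1$ before $\tau$, while $K_x\ge(s-1)\lambda(x)$ by \eqref{eq:acc}. For $\eta\le n<\tau$ we have
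\[
\Phi_{n+1}\le F_{N_n}(\ell_{n+1}/N_n)-\lambda(N_n)V_{n+1}.
\]
To see this, consider the four possible cases.
\begin{enumerate}
\item If $\tau=n+1$ and $d=1$, then $V_{n+1}=s$. Use \eqref{eq:acc}.
\item If $\tau=n+1$ and $d=0$, then $V_{n+1}=0$. Use \eqref{eq:quit}.
\item If $\tau>n+1$ and $\ell_{n+1}\le N_n$, use \eqref{eq:cont}.
\item If $\tau>n+1$ and $\ell_{n+1}>N_n$, then $\Phi_{n+1}=U(\ell_{n+1})-\lambda(\ell_{n+1})V_{n+1}$. Use \eqref{eq:quit}, the monotonicity of $\lambda$, and $V_{n+1}\ge0$.
\end{enumerate}
Since $\E[V_{n+1}\mid\F_n]=V_n+1$ before $\tau$, the definition of $K$ yields $r\ell_n+\E[\Phi_{n+1}\mid\F_n]\le\Phi_n$. So $\Phi_n+r\sum_{\eta\le i<n}\ell_i$ is a nonnegative supermartingale from $\eta$ to $\tau$, and the lemma follows.
\end{proof}

A first consequence is that students quit in a predictable order, whatever the rule.

\begin{lemma}\label{lem:order}
Fix any rule, and let $\tau$ and $\tau'$ be optimal for students $(\theta,w)$ and $(\theta',w')$.
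\begin{enumerate}
\item If $\theta=H$, then $\tau$ with its admission decision is $w$-voluntary, and $\E_L\tau<\infty$.
\item Suppose that $\theta'=\theta$ and $w'>w$, or that $\theta=H$, $\theta'=L$ and $w'>\Gamma(w)$. Then $\tau'\ge\tau$ almost surely under $P_{\theta'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\one\{\tau=T<\infty\}$. The first student could quit at any time, so her continuation payoff is nonnegative. For $\theta=H$ this says that $(\tau,d)$ is $w$-voluntary. In general it says that
\begin{equation}\label{eq:mou}
\E_{\theta'}[\tau-n\mid\F_n]\le c\,P_{\theta'}(d=1\mid\F_n)\quad\text{on }\{\tau>n\}
\end{equation}
holds with $\theta'=\theta$ and $c=w$.

For $\theta=H$, apply Lemma \ref{lem:key} with $s=w$, $r=1$, $U(x)=\Gamma(w)x$ and $\eta=n\wedge\tau$. Here $g=0$, since $\E_L\sigma=\Gamma(w)P_L(\text{pass})$ by \eqref{eq:fair}. After a change of measure, the conclusion on $\{\tau>n\}$ reads
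\[
\E_L[\tau-n\mid\F_n]+\Gamma(w)P_L(\tau<\infty,\,d=0\mid\F_n)\le\Gamma(w).
\]
So $\E_L\tau<\infty$, and \eqref{eq:mou} also holds with $\theta'=L$ and $c=\Gamma(w)$.

In both cases of part 2 we have $w'>c$. On $\{\tau'=n<\tau\}$ the second student is not admitted, and by \eqref{eq:mou} she would gain at least $w'/c-1>0$ by continuing until $\tau$. Hence this event is null.
\end{proof}

\subsection{Optimality at Every Wealth Level}

By Lemma \ref{lem:order}, any rule splits into consecutive stages, the $j$th of which is $w_j$-voluntary. We will apply Lemma \ref{lem:key} to each stage, with $U$ the value of everything that follows. The point is that the hypothesis of that lemma passes from a higher bar down to a lower one.

\begin{proof}[Proof of Theorem \ref{th:finite}]
\textbf{Step 1: The rule.}
We choose thresholds $(1,0)=t_0\le t_1\le\dots\le t_m$ in $([1,\infty)\times[0,1])\cup\{\infty\}$. The schedule equals $w_j$ on $[t_{j-1},t_j)$, and $\infty$ from $t_m$ on. Put $f_0=1$, and suppose that $t_1,\dots,t_{j-1}$ give $P_H(\rho>w_i)=f_i$ for $i<j$.

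If $f_j=0$, take $t_j=\infty$. Otherwise, imagine keeping the price at $w_j$ from $t_{j-1}$ on, and let $M^*$ be the value of $M$ at the start of the round that is eventually passed. For any choice of $t_j\ge t_{j-1}$, we have $\rho>w_j$ exactly when $(M^*,\xi_0)\ge t_j$. The pair $(M^*,\xi_0)$ has no atoms, and it is at least $t_{j-1}$ with $P_H$-probability $f_{j-1}\ge f_j$. So some finite $t_j=(x_j,u_j)$ gives probability exactly $f_j$. By Lemma \ref{lem:play}, this proves part 1.

\medskip\noindent\textbf{Step 2: Reduction.}
Take any rule with $\FN(w_j)\le f_j$ for all $j$. Let $\tau_j$ and $d_j$ be the strategy and admission decision of $(H,w_j)$, and put $\tau_0=d_0=0$. By Lemma \ref{lem:order}, both are nondecreasing in $j$.

Fix $w$, and let $k$ be the largest index with $\Gamma(w_k)<w$. If there is none, then $\FP^*(w)=0$ and we are done. Otherwise Lemma \ref{lem:order} gives
\begin{equation}\label{eq:red}
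\FP(w)\ge P_L(d_k=1)=1-\E_H[(1-d_k)\ell_{\tau_k}].
\end{equation}
For the rule of Step 1 this is an equality, by Lemma \ref{lem:play}. If $f_k=0$, then \eqref{eq:red} gives $\FP(w)=1$ and we are again done. So assume $f_k>0$, which makes $x_1,\dots,x_k$ finite. We must show that the rule of Step 1 maximizes the expectation in \eqref{eq:red}.

\medskip\noindent\textbf{Step 3: Value functions.}
Write $Q_j$ and $a_j$ for $Q_{w_j}$ and $a_{w_j}$. Start from $U_{k+1}(x)=x$, and for $j=k,\dots,1$ define
\[
\Delta_j=U_{j+1}-Q_jU_{j+1},\qquad \gamma_j=\frac{\Delta_j(x_j)}{a_j},\qquad
U_j=U_{j+1}-\gamma_j+\sum_{i\ge0}Q_j^{\,i}\big(\Delta_j(x_j)-\Delta_j\big)^+ .
\]
We prove the following by downward induction.
\begin{enumerate}
\item[(a)] $\Delta_j$ is nonnegative and nondecreasing. In particular $\gamma_j\ge0$.
\item[(b)] $U_j\ge U_{j+1}-\gamma_j$, with equality on $[x_j,\infty)$.
\item[(c)] $U_j-Q_jU_j=(\Delta_j-\Delta_j(x_j))^+$, which is nondecreasing and vanishes on $(0,x_j]$.
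\item[(d)] $U_j\in\mathcal U$ and $U_j\ge0$.
\end{enumerate}
For $j=k$, (a) holds because $\Delta_k(x)=xP_L(\text{pass})$. Let $j<k$. A round that fails at price $w_j$ also fails, at the same time, at price $w_{j+1}$. Writing $\sigma$ for the length of the round at the higher price, we get
\[
\Delta_j(x)=(U_{j+1}-Q_{j+1}U_{j+1})(x)+\E_H\big[U_{j+1}(x\ell_\sigma);\ \text{pass at } w_j,\ \text{failure at } w_{j+1}\big].
\]
Both terms are nonnegative and nondecreasing, by (c) and (d) for $j+1$. This is (a).

By (a), the function $(\Delta_j(x_j)-\Delta_j)^+$ is bounded and vanishes on $[x_j,\infty)$. The operator $Q_j$ preserves the second property, since $\ell_\sigma\ge1$ at a failure, and it contracts the supremum norm by the factor $1-a_j$. So the series converges uniformly, and (b) holds. Subtracting $Q_jU_j$ from $U_j$ gives $\Delta_j-a_j\gamma_j+(\Delta_j(x_j)-\Delta_j)^+$, which is (c).

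By (b) and (c), $U_j$ is a fixed point of the map $U\mapsto\max\{U_{j+1}-\gamma_j,\,Q_jU\}$. This map preserves $\mathcal U$ and contracts uniform distances. As $U_j-U_{j+1}$ is bounded, the iterates from $U_{j+1}$ converge uniformly to $U_j$. Hence $U_j\in\mathcal U$. By (c), Lemma \ref{lem:key} applies to $U_j$ with $s=w_j$ and $r=0$. In particular $U_j\ge0$, which completes (d).

\medskip\noindent\textbf{Step 4: Comparison.}
Let $e_j=\E_H[(1-d_j)U_{j+1}(\ell_{\tau_j})]$, so that $e_0=U_1(1)$ and $e_k$ is the expectation in \eqref{eq:red}. Use (b), and then Lemma \ref{lem:key} with $\eta=\tau_{j-1}$ on the event $\{d_{j-1}=0\}$. This gives
\begin{equation}\label{eq:chain}
e_j-\gamma_j\FN(w_j)\ \le\ \E_H[(1-d_j)U_j(\ell_{\tau_j})]\ \le\ e_{j-1}.
\end{equation}
Summing over $j$, and using $\gamma_j\ge0$, we obtain $e_k\le U_1(1)+\sum_{j\le k}\gamma_jf_j$.

The rule of Step 1 attains this bound. There $(H,w_j)$ quits only when $\ell\ge x_j$, so the first inequality in \eqref{eq:chain} is tight by (b). Each round of price $w_j$ starts with $\ell\le x_j$, where $U_j=Q_jU_j$ by (c). Iterating this identity shows that the second inequality is tight, the remainder after $i$ rounds being at most $(1-a_j)^iU_j(x_j)$. Finally $\FN^*(w_j)=f_j$. Part 2 now follows from \eqref{eq:red}.
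\end{proof}

\noindent{\bf Remark:} Given any rule, take $f_j=\FN(w_j)$. The theorem supplies a rising-bar rule with the same false negative rates and no larger false positive rates. So a College that maximizes accuracy, subject to any constraints on false negative rates or on the gaps between them, only has to choose the numbers $f_1,\dots,f_m$. If it must make them equal, it uses the single price $w_1$, and rejects for good once $M$ reaches a threshold.

\section{Comparisons}

We can now compare the best that each policy allows. Call a rule \emph{perfect} if $\FN(w_j)=\FP(w_j)=0$ for every category. A perfect rule is fully accurate, and it is fully equitable in the sense of \cite{KNRV}.

\begin{theorem}\label{th:perfect}
A perfect Score Choice rule exists if and only if $w_m\le\Gm(w_1)$. A perfect rule exists under Report All if and only if $w_m\le\Gamma(w_1)$. In the latter case the perfect outcome is also an equilibrium outcome of Report All without commitment, for a College that gains from admitting High types and loses from admitting Low types.
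\end{theorem}

\begin{proof}
For sufficiency, use the cutoff or the constant bar of price $w_1$. Every High type tests until she is admitted, and no Low type starts. For Score Choice, necessity is \eqref{eq:max}. For an arbitrary rule, suppose that $w_m>\Gamma(w_1)$. By Lemma \ref{lem:order}, $(L,w_m)$ is admitted on the records on which $(H,w_1)$ is admitted. If these have positive probability under $P_H$, they also do under $P_L$.

Without commitment, let the College believe that a student is High if her record has cleared the bar, and Low otherwise. These beliefs are correct on the path of play, and they make the rule a best response.
\end{proof}

Since Report All can implement every Score Choice rule, $\Gamma(s)\ge\Gm(s)\ge s$. The next theorem shows how far apart the two thresholds are, and what happens beyond them.

\begin{theorem}\label{th:rates}
Suppose that $1/R\le dP_H/dP_L\le R$, and let $I_H=\E_HZ_1>0$ and $I_L=-\E_LZ_1>0$. Let $w>1$.
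\begin{enumerate}
\item $\Gm(w)\le Rw$, whereas $\Gamma(w)\ge e^{I_Hw}/R$. In particular, every Score Choice rule has $\FN(w)+\FP(w')\ge1$ for all $w'>Rw$.
\item There is a rising-bar rule such that, for all $w'\ge w$,
\[
\FN(w')=\FN(w)\le e^{-I_Hw},\qquad \FP(w')\le\frac{R\,(I_Hw+\log R)}{I_L}\,e^{-I_Hw}.
\]
\item If any rule has $\FP(w')=\FP(w)$ for some $w'>\Gamma(w)$, then, as $w\to\infty$,
\[
\max\{\FN(w),\FP(w)\}\ge(1-o(1))\frac{\log w}{I_L\,w}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} A Low type exceeds a cutoff at least $1/R$ times as often as a High type. This bounds $\Gm$, and \eqref{eq:max} gives the last claim. Let $(h,u)$ be the bar of price $w$. By Wald's identity, $I_Hw\le\E_HW_{T_w}\le h^++\log R$. A pass has $\ell_\sigma\le e^{-h}$, so $P_L(\text{pass})\le e^{-h^+}$. Hence $\Gamma(w)=\E_L\sigma/P_L(\text{pass})\ge e^{h^+}\ge e^{I_Hw}/R$.

\textbf{Part 2.} Use price $w$ while $M<e^{I_Hw}$, and price $\infty$ afterwards. All High types with wealth at least $w$ behave alike. The maximal inequality for the $P_H$-martingale $\ell$ bounds their false negative rate. Let $\tau$ be the strategy that plays every round of finite price. By Lemma \ref{lem:play}, $\FP(w')\le P_L(\rho<\infty)=\E_L\tau/\Gamma(w)$. By Wald's identity, $I_L\E_L\tau=\E_L\log\ell_\tau\le I_Hw+\log R$. Now apply part 1.

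\textbf{Part 3.} Let $\tau$ be the strategy of $(L,w)$, let $A=\{\tau=T<\infty\}$, and let $\beta=P_L(A)$. We may assume $\beta<1$. By Lemma \ref{lem:order}, the admission event of $(L,w')$ contains both $A$ and the admission event of $(H,w)$, up to $P_L$-null sets. It has the same probability as $A$. So $A$ contains the admission event of $(H,w)$ almost surely under $P_L$, and hence under $P_H$, because admission is decided at a finite time. Thus $P_H(A^c)\le\FN(w)$.

The payoff of $(L,w)$ is nonnegative, so $\E_L\tau\le w\beta$. Wald's identity, and Jensen's inequality on $A$ and on $A^c$, give
\[
I_Lw\beta\ \ge\ \E_L\log\ell_\tau\ \ge\ \beta\log\beta+(1-\beta)\log\frac{1-\beta}{\FN(w)} .
\]
With $\delta=\max\{\FN(w),\beta\}$ this implies $I_Lw\delta\ge(1-\delta)\log(1/\delta)-\log2$. If $\delta\le(\log w)/(I_Lw)$, the right side is at least $(1-o(1))\log w$, and the claim follows.
\end{proof}

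A uniform reduction in the cost of the test multiplies all wealth levels by the same factor. By part 2, a large enough reduction makes the errors of Report All as small as we like. By part 1, no reduction does this for Score Choice once wealth levels differ by more than a factor of $R$.

For the test of \cite{KNRV} these quantities are explicit. High types score $A$, and Low types score $B$, with probability $\alpha\in(1/2,1)$. Here $R=\alpha/(1-\alpha)$. Consider the bar that asks for a run with $b$ more $A$'s than $B$'s. The mean hitting times of a reflected simple random walk give
\[
s=\sum_{i=1}^b\frac{1-R^{-i}}{2\alpha-1},\qquad \Gm(s)=Rs,\qquad \Gamma(s)=\sum_{i=1}^b\frac{R^{i}-1}{2\alpha-1}.
\]
\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Lead $b$ required & 1 & 2 & 3 & 4\\ \hline
Lowest wealth & 1.25 & 2.81 & 4.45 & 6.11\\ \hline
Highest wealth, \textbf{Max} & 5 & 11.25 & 17.81 & 24.45\\ \hline
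Highest wealth, \textbf{All} & 5 & 30 & 135 & 560\\ \hline
\end{tabular}
\caption{Wealth Ranges That Allow a Perfect Rule [$\alpha=0.8$]}
\end{table}

Suppose the College asks for a lead of $b_i$ when the largest excess of $B$'s over $A$'s so far is $i$, where $b_0\le b_1\le\cdots$. By the gambler's ruin formula, students who quit when that excess reaches $k$ have
\[
\FN=\prod_{i<k}\frac{R^{b_i}-1}{R^{b_i+1}-1},\qquad \FP=1-\prod_{i<k}\frac{R^{b_i+1}-R}{R^{b_i+1}-1}.
\]
For instance, take $\alpha=0.8$ and wealth levels $3$, $7$ and $500$, with $b_0=b_1=2$ and $b_i=4$ thereafter. The only errors are $\FN(3)\approx0.057$ and $\FP(500)\approx0.093$. Any Score Choice rule that admits all High types of wealth $7$ must admit all Low types of wealth $500$.

\section{The General Case: A Continuum of Wealth Levels}\label{sec:general}

We now allow the false negative rate to be prescribed at every wealth level.

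\begin{theorem}\label{th:general}
For every target $f$ there is a rising-bar rule with $\FN^*=f$ such that every rule that meets the target has $\FP(w)\ge\FP^*(w)$ for all $w>1$.
\end{theorem}

\begin{proof}
Take increasing finite sets of continuity points of $f$ whose union is dense in $(1,\infty)$, and call their elements grid points. For the $k$th set and the values of $f$ on it, Theorem \ref{th:finite} gives a schedule $q_k$, with rule $T^k$ and final price $\rho_k$.

For a rational $c$, the sets $\{q_k\le c\}$ are totally ordered by inclusion, so they are monotone along a subsequence. After diagonalizing over $c$, the schedules converge pointwise to a schedule $q$. Let $T$ and $\rho$ belong to $q$. This will be our rule.

The times $n$ with $W_n\le0$ cut an infinite record into stretches that do not depend on the rule, and each schedule has a constant price on each stretch. Under $P_H$ we have $\ell_n\to0$. So there are finitely many stretches, and every bar of finite price is cleared during the last one. By Lemma \ref{lem:price}, given the start of a stretch, two finite prices $s$ and $s'$ have different first clearing times within it with probability at most $|s-s'|$. Hence, with probability tending to one, $q_k$ and $q$ have the same first clearing time in every stretch on which $q$ is finite. Along a further subsequence, this holds almost surely for all large $k$.

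On $\{\rho<\infty\}$ it follows that $T^k=T$ for large $k$, and that $\rho_k\to\rho$. On $\{\rho=\infty\}$ there is a first stretch on which $q$ is infinite. For large $k$, $\rho_k$ is at least the price of $q_k$ on that stretch, so again $\rho_k\to\rho$.

For a grid point $v$ we have $P_H(\rho_k>v)=f(v)$ for large $k$. Therefore $P_H(\rho>v)\le f(v)\le P_H(\rho\ge v)$. Letting $v$ decrease to $w$ gives $\FN^*(w)=f(w)$.

Finally, $\Gamma$ is nondecreasing and right-continuous, so $\Gamma(\rho)<w$ implies $\Gamma(\rho_k)<w$ for large $k$. By Fatou's lemma,
\[
\FP^*(w)=\E_H[\ell_T;\ \Gamma(\rho)<w]\le\liminf_k\E_H[\ell_{T^k};\ \Gamma(\rho_k)<w]=\liminf_kP_L(\Gamma(\rho_k)<w).
\]
By Theorem \ref{th:finite}, each term on the right is at most $\FP(w)$ for any rule that meets the target.
\end{proof}

\begin{corollary}
For every rule there is a rising-bar rule whose false negative and false positive rates are no larger at any wealth level. The false negative rates agree at all but countably many levels.
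\end{corollary}

\begin{proof}
By Lemma \ref{lem:order}, $\FN$ is nonincreasing. Apply Theorem \ref{th:general} to $f(w)=\lim_{v\downarrow w}\FN(v)$.
\end{proof}

Rising-bar rules therefore suffice for every joint distribution of type and wealth, including those in which the two are correlated.

\section{Discussion}

Super-scoring forgives bad scores, and when retakes are costly there is a good reason to do so: a talented student of modest means will quit if one bad day counts against her for ever. The fault of Score Choice is that it forgives without keeping count, and lets a student assemble her report from attempts that lie far apart. The optimal rule asks for consecutive evidence and remembers how much it has forgiven. Both need the full record.

Outside the range of Theorem \ref{th:perfect} we have assumed commitment. A testing agency could supply it by reporting only whether the bar has been cleared. If a fraction $p$ of students are High, both errors are equally costly, and the rule errs with probability at most $\min\{p,1-p\}$, then following that report is a best response for the College.

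Our results have limits. There are two types, students know their own, and the cost per attempt is constant, so the hard caps of \cite{KNRV} are not a special case. We evaluate error rates and not what students spend. Optimality is among rules as we defined them, and does not cover mechanisms that offer a menu of tests, or a lottery in exchange for stopping. Lastly, Theorem \ref{th:rates} bounds the cost of equal false positive rates beyond the threshold, but we have not identified the best rule under that constraint.

\end{document}
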